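# Benign overfitting in leaky ReLU networks with low input dimension and nearly minimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most proofs that a trained neural network can fit noisy labels and still generalize require the input dimension $d$ to be at least the sample size $n$. The data are then linearly separable. We prove benign overfitting far below this threshold, for $d$ as small as $n^{o(1)}$, in two-layer leaky ReLU networks with only $n^{1+o(1)}$ parameters. No network with $o(n/\log n)$ parameters can fit the labels. The networks are trained by gradient flow from standard Gaussian initialization, on the exponential loss or the worst-case hinge loss. We show that the flow fits every label and attains the globally optimal margin up to a factor $n^{o(1)}$. Our main result identifies the learned predictor when $n$ is not close to an even power of $d$. For symmetric data with Gaussian noise, it agrees on test inputs with the linear minimizer of the population squared hinge loss. The network is therefore asymptotically Bayes optimal for noisy Gaussian clusters and noisy halfspaces.

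## 1 Introduction

A classifier overfits benignly if it fits a noisy training sample exactly while its test error approaches the best possible value. For neural networks this is best understood when the inputs have very high dimension. Early results needed nearly orthogonal inputs. Karhadkar, George, Murray, Montúfar and Needell (2024) reduced the requirement for leaky ReLU networks to $d=\Omega(n)$, by comparing the trained network with the max-margin linear classifier.

That comparison cannot go further, since a constant fraction of label noise destroys linear separability when $d\ll n$. Karhadkar et al. ask whether, in lower dimension, a trained network still fits the data, generalizes, and approximately maximizes the margin. The natural measure of overparameterization in this regime is the number of parameters $md$, where $m$ is the width. The best one can hope for is that $md$ slightly larger than $n$ suffices.

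We answer all three questions affirmatively with $md=n^{1+o(1)}$. The architecture is that of Karhadkar et al., while the initialization and loss differ as described in Section 2.2.

### 1.1 Summary of contributions

- In Theorem 3.1, we show that gradient flow interpolates and attains the max margin, taken over networks of all widths, up to a factor $n^{o(1)}$.
- In Theorems 3.2 and 3.3, our main results, we determine the function that the flow learns. The flow moves an asymptotically minimal distance from its initialization, and every network with this property is asymptotically linear on test inputs.
- In Corollary 3.4, we deduce benign overfitting for noisy clusters and noisy halfspaces. We also give a label distribution for which overfitting is not benign.
- In Proposition 3.5, we show that the size and norm of these networks are optimal up to $n^{o(1)}$.

### 1.2 Related work

Benign overfitting of trained shallow networks with $d\gtrsim n$ is studied by Frei et al. (2022), George et al. (2023), Kornowski et al. (2023) and Karhadkar et al. (2024). In fixed dimension it has been obtained with special activations (Haas et al., 2023) or initializations (Park et al., 2025).

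The closest work for $d\ll n$ is that of Montanari and Zhong (2022), building on Ghorbani et al. (2021). They analyze regression with the *linearized* network when $md\ge n\,\mathrm{polylog}\,n$. Their analysis transfers to the network itself after a large rescaling (Chizat et al., 2019), which inflates the norm. We use their description of the initial kernel as a low-rank matrix plus a multiple of the identity.

At the standard scale, the known convergence results for the square loss need polynomially more parameters. Oymak and Soltanolkotabi (2020) require $md\gtrsim n^2$ for smooth activations. For first-layer training of ReLU networks, Razborov (2022) requires $m\gg\max\{n,(n/d)^4\}$. Daniely (2020) memorizes random labels with $\tilde O(n/d)$ neurons. Bubeck et al. (2020) fit most labels with nearly optimal size and norm by a non-gradient construction. These results concern fitting, not benign overfitting.

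We also borrow the margin of the tangent features (Ji and Telgarsky, 2020; Telgarsky, 2023) and the monotonicity of the normalized margin (Lyu and Li, 2020). The squared hinge loss appears as the effective loss of linear interpolating classifiers in Shamir (2022) and Zhou et al. (2022).

## 2 Preliminaries

Put
$$L=\log n,\qquad q=e^{\sqrt L}.$$
Every fixed positive power of $q$ is $n^{o(1)}$ and eventually exceeds every fixed power of $L$. All limits are as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C$ may depend on the fixed parameters $\alpha,c_0,K$ below, and $\tilde O$ hides fixed powers of $L$. For vectors and weight matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm.

### 2.1 Data model

**Definition 2.1.** The training pairs $(x_i,y_i)$, $i\in[n]$, are independent copies of a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$ with the following properties.

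1. $x=tv+\mathbf n$, where $v$ is a unit vector, $\mathbf n\sim\mathcal N(0,d^{-1}(I-vv^T))$, and the scalar $t$ is independent of $\mathbf n$. Moreover $0<\mathbb Et^2\le K/d$, and the sub-Gaussian norm of $t$ is at most $K(\mathbb Et^2)^{1/2}$.
2. $(x,y)$ and $(-x,-y)$ have the same law.
3. Given $x$, each label has probability at least $c_0>0$.

Write $\eta(x)=\mathbb E[y\mid x]$, and let $X$ be the matrix with rows $x_i$. Let
$$\mathcal L(\beta)=\mathbb E\,(1-y\langle\beta,x\rangle)_+^2,$$
with minimizer $\beta^*$ and minimum $\mathcal L^*$.

The conditional risk $r_x(u)=\mathbb E[(1-yu)_+^2\mid x]$ is $2c_0$-strongly convex, and $r_x(u)\ge c_0(1+|u|)^2$. Hence $\beta^*$ is unique, $c_0\le\mathcal L^*\le1$, and $\mathbb E\langle\beta^*,x\rangle^2\le1/c_0$.

### 2.2 Architecture and learning algorithm

Fix $\alpha\in(0,1)$ and let $\sigma(u)=\max(u,\alpha u)=a_+u+a_-|u|$, where $a_\pm=(1\pm\alpha)/2$. For even $m$, the network is
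$$f(W,x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\sigma(\langle w_j,x\rangle).$$
The rows $w_j^0$ of the initialization $W_0$ are independent $\mathcal N(0,I_d)$ vectors.

A *Jacobian at $W$* is an $n\times md$ matrix $J$ whose $(i,j)$ block is $(-1)^jm^{-1/2}(a_++a_-s_{ij})x_i^T$. Here $s_{ij}=\operatorname{sgn}\langle w_j,x_i\rangle$, and any value in $[-1,1]$ is allowed when this inner product is zero.

Let $\mathcal M$ be either of the objectives
$$\mathcal M_{\exp}(W)=-\log\Big(\frac1n\sum_ie^{-y_if(W,x_i)}\Big),\qquad \mathcal M_{\min}(W)=\min_iy_if(W,x_i).$$
They satisfy $\mathcal M_{\min}\le\mathcal M_{\exp}<\mathcal M_{\min}+L$.

**Definition 2.2.** A *flow* is an absolutely continuous path from $W_0$ such that $\dot W=J^T(\pi\odot y)$ for almost every time, where $J$ is a Jacobian at $W$ and $\pi$ is a probability vector. For $\mathcal M_{\exp}$ we take $\pi_i\propto e^{-y_if(W,x_i)}$. For $\mathcal M_{\min}$, $\pi$ is supported on the minimizing indices.

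The first flow is gradient flow on the exponential loss, up to a change of time. The second, stopped when $\mathcal M_{\min}=b$, is gradient flow on the worst-case hinge loss $\max_i(b-y_if(W,x_i))_+$. Flows exist for all time, and limits of gradient descent paths as the step size vanishes are flows (Filippov, 1988). Our results hold for every flow.

We fix $C_1=5\cdot10^5$ and a sufficiently large constant $C_0$.

**Assumption 1.** $q^{C_0}\le d\le n/q^{C_0}$ and $md\ge q^{C_0}n$.

Define $b_{\max}=q^{-C_1}\sqrt{md/n}$, which is at least $q$.

### 2.3 Approximate margin maximization

There is no linear separator, so we compare with the best network. Let $\mathrm{OPT}$ be the infimum of $\|W\|$ over networks of all widths with $\mathcal M_{\min}(W)\ge1$. We call $W$ *approximately margin maximizing with factor $M$* if
$$0<\|W\|/\mathcal M_{\min}(W)\le M\cdot\mathrm{OPT}.$$

## 3 Main results

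We begin with optimization.

**Theorem 3.1.** *Under Assumption 1, w.h.p. every flow has the following properties.*

1. *For each $b\in[L,b_{\max}]$ it reaches $\mathcal M=b$ by time $2q^8nb$. From then on it classifies every training point correctly.*
2. *At all times after it reaches $\mathcal M=b_{\max}$, it is approximately margin maximizing with factor $Cq^{C_1}=n^{o(1)}$.*

For generalization we exclude sample sizes close to even powers of $d$. These are the scales at which the tangent kernel acquires a new polynomial degree.

**Assumption 2.** $\|\beta^*\|^2=o(n)$, and for some even $\ell\ge0$, which may depend on $n$,
$$q^{C_0}\frac{d^\ell}{\ell!}\le n\le q^{-C_0}\frac{d^{\ell+2}}{(\ell+2)!}.$$

The conditions on $d$ in both assumptions hold whenever $\log n/\log d$ converges to a number above one that is not an even integer. They also allow $d=n^{o(1)}$.

Let $\operatorname{sgn}=\sum_l\hat s_lH_l$ be the expansion in orthonormal Hermite polynomials, and set
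$$\kappa=\sum_{l>\ell}\hat s_l^2,\qquad \Lambda=\frac1{a_-}\sqrt{\frac{n\mathcal L^*}{\kappa}}.$$
The quantity $\Lambda$ is the distance from initialization that one unit of margin costs. The next theorem applies to any algorithm that pays no more than this.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold and let $\epsilon_n\to0$. W.h.p., uniformly over all $b\in[L,b_{\max}]$ and all $W$ with $\mathcal M_{\exp}(W)\ge b$ and $\|W-W_0\|\le(1+\epsilon_n)b\Lambda$,*
$$\mathbb E_x\min\Big\{1,\ \Big|\frac{f(W,x)}b-\langle\beta^*,x\rangle\Big|\Big\}=o(1).\tag{1}$$

Gradient flow is such an algorithm.

**Theorem 3.3.** *Under Assumptions 1 and 2, w.h.p. every flow satisfies $\|W-W_0\|\le(1+o(1))b\Lambda$, and hence (1), at all times at which $b=\mathcal M(W)$ lies in $[L,b_{\max}]$.*

For the worst-case hinge loss this describes the final output of training. For the exponential loss it covers the whole period in which the total loss falls from $1$ to $ne^{-b_{\max}}$.

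**Corollary 3.4.** *Let $d$ and $m$ be as in Assumptions 1 and 2, and stop a flow at any level $b\in[L,b_{\max}]$. W.h.p. the network fits all training labels, and the following hold.*

1. *(Noisy clusters.) Let $t=\sqrt\gamma\,y^\circ$ for a uniform sign $y^\circ$, and obtain $y$ by flipping $y^\circ$ independently with fixed probability $p\in(0,\frac12)$. If $\gamma n\to\infty$ and $\gamma=O(1/d)$, then $\mathbb P(y^\circ f(W,x)\le0)=o(1)$.*
2. *(Noisy halfspaces.) Let $x\sim\mathcal N(0,I/d)$ and $\eta(x)=h(\sqrt d\langle v,x\rangle)$, where $h$ is fixed, odd, positive on $(0,\infty)$, and $\sup|h|<1$. The test error converges to the Bayes error.*
3. *(Non-benign overfitting.) Let $x\sim\mathcal N(0,I/d)$ and $\eta(x)=\frac38\operatorname{sgn}x^{(1)}+\frac18\operatorname{sgn}x^{(2)}$. The test error exceeds the Bayes error by a positive constant, although the Bayes classifier is linear.*

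Item 1 is the cluster model of Karhadkar et al., up to scaling and with independent flips. They prove that a sufficiently small $\gamma=O(1/d)$ causes harmful overfitting when $d=\Omega(n)$.

Approximate margin maximization alone does not explain item 1. Take the network with $\mathcal M_{\min}=b=b_{\max}$ and subtract $(1+2p)b\langle\beta^*,x\rangle$, using $m$ further neurons and the identity $\sigma(u)-\sigma(-u)=(1+\alpha)u$. Here $\langle\beta^*,x\rangle=(1-2p)y^\circ$. The new network has margin at least $4p^2b$ and comparable norm, but by (1) its clean test error tends to one.

Finally, the size and norm are nearly optimal.

**Proposition 3.5.** *Let $d$ be as in Assumption 1. W.h.p. $\mathrm{OPT}\ge c\sqrt n$, and no network with $md\le cn/\log n$ classifies all training points correctly.*

These results are proved in Appendix D.

## 4 The tangent margin and generalization: outline of the proofs

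Along a flow, $\dot{\mathcal M}=\|J^T(\pi\odot y)\|^2$. We therefore need to bound the *tangent margin* $\min_\pi\|J^T(\pi\odot y)\|$ from below on a ball of relative radius $n^{-o(1)}$ about $W_0$. The usual bounds on $\|J-J_0\|_{\rm op}$ carry a factor $\sqrt{n/d}$ and are too weak at this radius. We instead study the gradient of a single neuron, $G(w)=\sum_i\lambda_i\operatorname{sgn}\langle w,x_i\rangle x_i$, for arbitrary $\lambda$.

**1. High frequencies are stable.** The high-frequency part of $G$ is almost constant on most small balls. The low-frequency part may vary greatly, but it is locally a polynomial.

**2. Small gradients are rare.** An iterated finite difference removes the low frequencies and preserves the high ones. Hence $G$ is small only on a set of exponentially small measure.

**3. Rare sets of low degree are far away.** A bound on Betti numbers shows that a neighborhood of this set also has small measure. It also shows that $G$ takes few essentially different bounded values on a typical ball.

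**4. The constant is sharp.** By step 3, the relevant changes in the gradient lie near a short list of vectors. The list does not depend on the signs $y_i$, so it is almost orthogonal to the direction that memorizes them. The tangent margin thus stays above $(1-o(1))/\Lambda$.

**5. Memorization uses the whole budget.** Fitting the residuals of the best linear predictor already costs $(1-o(1))b\Lambda$. Nothing is left for a nonlinear component that is visible on test inputs.

## 5 Conclusion

Benign overfitting by a trained network needs neither linear separability nor a polynomial excess of parameters.

Our results have several limitations.

- They do not cover the summed hinge loss or the small initialization of Karhadkar et al. Most neurons rotate only by an angle $n^{-o(1)}$ that tends to zero.
- We give no explicit step size, and the constants are far from practical.
- We leave open stronger signals, the excluded sample sizes, and generalization under the exponential loss beyond the level $b_{\max}$.

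## Appendix A Preliminaries on the data and initialization

Throughout, $n$ is large and
$$r=q^{-900},\qquad\rho=q^{-10^5},\qquad k=\lceil d/q^{20}\rceil,\qquad\Omega=4L.$$
Thus $b_{\max}=\rho^5\sqrt{md/n}$.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Let $B(w,s)$ be the open ball of radius $s\sqrt d$ about $w$, and put $S^s=\bigcup_{w\in S}B(w,s)$. We write $X_I$ for the rows of $X$ indexed by $I$.

We use standard concentration inequalities (Vershynin, 2018), including Gaussian isoperimetry and the bound
$$\mathbb P\big(\|A\varepsilon\|\ge\|A\|_F+s\|A\|_{\rm op}\big)\le Ce^{-cs^2}\tag{2}$$
for independent signs $\varepsilon_i$. We also use that $n$ linear forms on $\mathbb R^a$ have at most $n^{Ca}$ sign patterns.

Split the sign function into the odd functions
$$\varphi(u)=\frac2\pi\int_0^\Omega\frac{\sin\omega u}\omega\,d\omega,\qquad\psi(u)=\frac2\pi\int_\Omega^{n^{10}}\frac{\sin\omega u}\omega\,d\omega.$$
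Both are bounded by $2$ and are $n^{10}$-Lipschitz. Also $|\varphi^{(l)}|\le\Omega^l$ for $l\ge1$, and $|\operatorname{sgn}u-\varphi(u)-\psi(u)|\le2n^{-10}/|u|$. Consequently
$$|\psi(u)-\psi(u')|\le2\Omega\tau\quad\text{if }\tau\ge1/n,\ |u-u'|\le\tau,\ |u|\ge2\tau.\tag{3}$$
For $Z\sim\mathcal N(0,1)$ and $s\in[\frac12,2]$, the Gaussian characteristic function gives
$$\big|\mathbb E[\psi(a+sZ)(a'+s'Z)]\big|\le C(|a'|+|s'|)e^{-2L^2}.\tag{4}$$

**Lemma A.1.** *W.h.p. the following hold, for some integer constant $C_2$.*

1. *$|\|x_i\|-1|\le1/10$, and $|\langle x_i,x_l\rangle|\le1/10$ for $i\ne l$.*
2. *$\|X_I\|_{\rm op}^2\le C(1+|I|L/d)$ for all $I$. If $|I|\le2k$, then $\|X_I^Ta\|\ge\|a\|/2$ for all $a$.*
3. *If $\|w\|\le2\sqrt d$ and $\operatorname{dist}(w,\mathbb Rv)\ge\sqrt d/2$, then fewer than $2d$ indices satisfy $|\langle w,x_i\rangle|\le n^{-5}$.*
4. *Let $1\le M\le n/d$, $\tau\ge1/n$, and*
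$$h(x)=\sum_{j\le M}\big(\psi(\langle w_j',x\rangle)-\psi(\langle w_j,x\rangle)\big)\langle e_j,x\rangle,$$
*where $\|w_j\|,\|w_j'\|\le2\sqrt d$ and $\|e_j\|\le1$. If $\mathbb P_x(|h(x)|>\tau)\le n^{-3}$, then fewer than $C_2Md$ indices satisfy $|h(x_i)|>4\tau$.*

*Proof.* Items 1 and 2 follow from the usual sub-Gaussian bounds and a union bound over $I$. For the lower singular value, first project onto $v^\perp$.

For item 3, take an $n^{-5}$-net of the admissible $w$, of size at most $n^{6d}$. For a net point, $\langle w,x\rangle$ has bounded density. The probability that some $2d$ inputs lie in its slab of half-width $3n^{-5}$ is therefore at most $n^{2d}(Cn^{-5})^{2d}$. A union bound finishes the argument.

For item 4, only $\tau\le n^2$ matters. Round all vectors to accuracy $n^{-14}$, which changes $h$ by at most $n^{-2}$ on $\{\|x\|\le2\}$. Choose a power of two $\tau'\in[\frac32\tau,3\tau]$. There are at most $n^{CMd}$ resulting pairs $(\tilde h,\tau')$, and each satisfies $\mathbb P_x(|\tilde h|>\tau')\le n^{-2}$. For one pair, $s$ exceedances on the sample have probability at most $n^{-s}$. Take a union bound over the pairs and over $M$. ∎

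Item 2 implies
$$\#\{i:|\langle u,x_i\rangle|\ge\tau\}\le Cs^2d/\tau^2\quad\text{if }\|u\|\le s\sqrt d\text{ and }\tau\ge Ls.\tag{5}$$

Call $\lambda\in\mathbb R^n$ *spread* if $\|\lambda\|\le1$ and $\|\lambda\|_\infty\le q^{11}/\sqrt d$. For such $\lambda$ and $|I|\le d/L$,
$$\Big\|\sum_{i\in I}\lambda_ia_ix_i\Big\|\le Cq^{11}\sqrt{|I|/d}\,\max_i|a_i|.\tag{6}$$

**Lemma A.2.** *Every $\lambda\ne0$ can be written as $\lambda_H+\lambda'$, with $|H|\le k$ and $\lambda'=\lambda_{H^c}$, so that either $\lambda'/\|\lambda'\|$ is spread or $\|\lambda'\|\le n^{-2}\|\lambda\|$.*

*Proof.* Remove the largest entry until the normalized remainder is spread or $k$ entries have been removed. Each removal multiplies the squared norm by at most $1-q^{22}/d$. ∎

Let $E$ be the $n\times md$ matrix with blocks $m^{-1/2}s_{ij}x_i^T$, and let $E_0$ be its value at $W_0$. Call an object *even* if it depends only on $W_0$ and the inputs, and is unchanged when any $x_i$ is replaced by $-x_i$. The matrix $E_0$ and the event of Lemma A.1 are even.

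**Lemma A.3.** *Suppose $md\ge q^{2000}n$. W.h.p., for every $i$,*
$$\#\{j:|\langle w_j^0,x_i\rangle|\le\rho\}\le2\rho m,\qquad\Big|\sum_j\operatorname{sgn}\langle w_j^0,x_i\rangle\Big|\le\rho m.\tag{7}$$
*Under Assumption 2 we have $1/L\le\kappa\le1$, and w.h.p. there is an even orthogonal projection $R$ on $\mathbb R^n$ with*
$$\dim\ker R\le n/q^{30},\qquad\|RE_0E_0^TR-\kappa R\|_{\rm op}\le q^{-30}.$$
*The construction of $R$ commutes with permutations of the inputs.*

*Proof.* Since $m\ge q^{C_0}$, (7) follows from Hoeffding's inequality.

Assumption 2 gives $\ell\le d/q^{C_0}$ and $n\ge(d/\ell)^\ell$, so $\ell\le\sqrt L/C_0$. The bound on $\kappa$ follows because $\hat s_l^2\asymp l^{-3/2}$ for odd $l$, while $\hat s_l=0$ for even $l$.

Let $\chi=\sum_{l>\ell}\hat s_lH_l$. Gaussian hypercontractivity, applied to $\operatorname{sgn}-\chi$, gives $\mathbb E\chi(Z)^4\le(1+3^{\ell/2})^4\le q$.

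Put $\hat x=x/\|x\|$ and write $E_0=E_{\rm lo}+E_{\rm hi}$, where $E_{\rm hi}$ has blocks $m^{-1/2}\chi(\langle w_j^0,\hat x_i\rangle)x_i^T$. Each column of $E_{\rm lo}$ evaluates $\|x\|$ times a polynomial of degree at most $\ell$ in $\hat x$. Its rank is therefore at most $\binom{d+\ell}\ell\le2n/q^{C_0}$.

Let $A=E_{\rm hi}E_{\rm hi}^T$ and $i\ne l$. Given the inputs, $A_{il}$ has variance at most $q\langle x_i,x_l\rangle^2/m$. Its mean is at most $\|x_i\|\|x_l\||\langle\hat x_i,\hat x_l\rangle|^{\ell+2}$ in absolute value. Hence
$$\mathbb EA_{il}^2\le\Big(\frac{C(\ell+2)}d\Big)^{\ell+2}+Ce^{-cd}+\frac{Cq}{md}\le\frac1{nq^{101}}.$$
Similarly $\mathbb E(A_{ii}-\kappa)^2\le C/d+Cq/m$. Thus w.h.p. $\|A-\kappa I\|_F^2\le n/q^{99}$, and at most $n/q^{39}$ eigenvalues of $A$ differ from $\kappa$ by more than $q^{-30}$. Let $\ker R$ be spanned by their eigenvectors and the columns of $E_{\rm lo}$. ∎

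Lemmas A.1 and A.3 hold for $2n$ inputs with the same proofs.

## Appendix B The gradient of a single neuron

Fix inputs satisfying Lemma A.1, and fix a spread vector $\lambda$. Define
$$P(w)=\sum_i\lambda_i\varphi(\langle w,x_i\rangle)x_i,\qquad N(w)=\sum_i\lambda_i\psi(\langle w,x_i\rangle)x_i,\qquad\Gamma=P+N.$$
Let $G(w)=\sum_i\lambda_i\operatorname{sgn}\langle w,x_i\rangle x_i$, with arbitrary values in $[-1,1]$ at zeros. All these functions are even in the sense above.

Call $w_0$ *regular* if $\|w_0\|\le2\sqrt d$ and, for all $w\in B(w_0,r)$ and all choices of $G(w)$,
$$\|N(w)-N(w_0)\|\le q^{-100},\qquad\|G(w)-\Gamma(w)\|\le q^{-100}.$$

### B.1 High frequencies are stable

**Lemma B.1.** *The irregular points have Gaussian measure at most $e^{-r^2d/2}$.*

*Proof.* Let $S$ consist of those $w$ with $\|w\|\le\frac32\sqrt d$ for which some $w'\in B(w,2r)$ and unit vector $e$ satisfy $\langle e,N(w')-N(w)\rangle>q^{-110}$. We first show that $\mu(S)<1/4$.

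Suppose otherwise. Choose $w'$ and $e$ measurably, and draw $w$ from $\mu$ conditioned on $S$. Put
$$D_w(x)=\psi(\langle w',x\rangle)-\psi(\langle w,x\rangle),\qquad g_w(x)=D_w(x)\langle e,x\rangle,\qquad F=\mathbb E_wg_w.$$
Then $\sum_i\lambda_iF(x_i)>q^{-110}$.

*Step 1: $F$ is negligible on a fresh input $x$.* Take an independent copy $\tilde w$ of $w$, and let $\mathcal V=\operatorname{span}(v,\tilde w,\tilde w',\tilde e)$. Except with probability $Ce^{-cd}$, both $w$ and $w'$ are at distance at least $\sqrt d/2$ from $\mathcal V$. Conditioning on the projection of $x$ onto $\mathcal V$ fixes $g_{\tilde w}(x)$, and (4) then applies to each of the two terms of $g_w(x)$. Hence
$$\mathbb E_xF(x)^2=\mathbb E\,g_w(x)g_{\tilde w}(x)\le e^{-L^2}.$$

*Step 2: sampling neurons.* Let $h=\sum_{j\le M}g_{w_j}$ for independent copies $w_j$, where $M\le n/d$. Let $\tilde g_w(x)$ equal $g_w(x)$ when $|\langle e,x\rangle|\le L/\sqrt d$ and $|\langle w'-w,x\rangle|\le Lr$, and zero otherwise. The two functions differ with probability at most $e^{-cL^2}$. By Step 1, $\mathbb E_x|\mathbb E_w\tilde g_w(x)|\le e^{-cL^2}$.

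For fixed $x$ with $\|x\|\ge1/2$, the variable $\langle w,x\rangle$ has bounded density. So (3) gives $\mathbb E_w\tilde g_w(x)^2=\tilde O(r/d)$, while $|\tilde g_w|\le4L/\sqrt d$. By Bernstein's inequality,
$$|h(x)|\le\tau_M=\tilde O\big(\sqrt{(1+Mr)/d}\big)$$
except with joint probability $e^{-cL^2}$. Thus, with probability at least $0.9$ over the $w_j$, Lemma A.1(4) applies to $h$ and $\tau_M$.

*Step 3: $F$ is small on the sample.* Let $I_w$ contain the indices with $|\langle w,x_i\rangle|\le2\sqrt r$ or $|\langle w'-w,x_i\rangle|\ge\sqrt r$. Each index satisfies the first condition with probability at most $C\sqrt r$. By (5), at most $Crd$ indices satisfy the second. Outside $I_w$ we have $|D_w(x_i)|=\tilde O(\sqrt r)$ by (3). Applying Lemma A.1(2) to $I$ and to $I\cap I_w$, and using that $\lambda$ is spread, we get for each fixed $I$
$$\mathbb E_w\sum_{i\in I}g_w(x_i)^2=\tilde O\big(1+\sqrt r|I|/d\big),\qquad\mathbb E_w\sum_i\lambda_i^2D_w(x_i)^2=\tilde O(\sqrt r).\tag{8}$$

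Let $s=2C_2Md\le n$, and let $I$ index the $s$ largest values of $|F(x_i)|$. By (8) and Step 2, some choice of the $w_j$ satisfies
$$\sum_{i\in I}(h(x_i)-MF(x_i))^2=\tilde O\big(M(1+\sqrt rM)\big)$$
and has $|h(x_i)|\le4\tau_M$ on at least half of $I$. It follows that the $s$-th largest value of $F(x_i)^2$ is
$$\tilde O\Big(\frac{1+\sqrt rM}{dM^2}\Big)=\tilde O\Big(\frac d{s^2}+\frac{\sqrt r}s\Big).$$
By monotonicity this holds for all $s\ge2C_2d$.

Let $I_0$ index the $\lceil dr^{-1/4}\rceil$ largest values. Summing the last bound gives $\sum_{i\notin I_0}F(x_i)^2=\tilde O(r^{1/4})$. By (8),
$$\sum_{i\in I_0}\lambda_iF(x_i)\le\|X_{I_0}\|_{\rm op}\,\tilde O(r^{1/4})=\tilde O(r^{1/8}).$$
Therefore $\sum_i\lambda_iF(x_i)=\tilde O(r^{1/8})<q^{-110}$, a contradiction.

*Step 4: conclusion.* By Markov's inequality, at least half of the Gaussian measure consists of points $w\notin S$ with $\|w\|\le\frac32\sqrt d$, $\operatorname{dist}(w,\mathbb Rv)\ge0.9\sqrt d$, and
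$$\sum_{i:\,|\langle w,x_i\rangle|\le2\sqrt r}\lambda_i^2\le C\sqrt r.$$
Fix such a point and any $w'\in B(w,2r)$. Fewer than $2d$ indices have $|\langle w',x_i\rangle|\le n^{-5}$, and by (5) they carry $\sum\lambda_i^2\le C\sqrt r$. Hence $\|G(w')-\Gamma(w')\|=\tilde O(r^{1/4})$. Every point of $B(w,r)$ is therefore regular, and Gaussian isoperimetry finishes the proof. ∎

### B.2 Small gradients are rare

From now on $H$ is a set of at most $k$ indices on which $\lambda$ vanishes. Let $\Pi$ be the orthogonal projection onto $\{x_i:i\in H\}^\perp$, and fix $\mathbf c\in\mathbb R^d$. The next proof uses the cube inequality of Gowers (2001), in the manner of the decoupling argument of Costello et al. (2006).

**Lemma B.2.** *If $\|\lambda\|=1$, the set $A=\{w:\|\Pi\Gamma(w)+\mathbf c\|\le q^{-2}\}$ satisfies $\mu(A)\le\exp(-d/q^{1801})$.*

*Proof.* Let $T=\lceil\sqrt L\rceil$, so that $2^T\le q^{0.7}$, and let $\delta=1/(qL^3)$. A *configuration* consists of independent standard Gaussian vectors $g$ and $g_a^0,g_a^1$ for $a\le T$. Its vertices are
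$$w_\omega=\sqrt{1-T\delta^2}\,g+\delta\sum_ag_a^{\omega_a},\qquad\omega\in\{0,1\}^T.$$
Each vertex has law $\mu$ and is a $1$-Lipschitz function of the configuration. Applying Cauchy–Schwarz $T$ times gives
$$\mathbb P(\text{all }w_\omega\in A)\ge\mu(A)^{2^T}.\tag{9}$$

Let $\Delta$ denote the sum over the vertices with signs $(-1)^{|\omega|}$. Write $\Delta\varphi_i$ and $\Delta\psi_i$ for its values on $\varphi(\langle\cdot,x_i\rangle)$ and $\psi(\langle\cdot,x_i\rangle)$. If $|\langle g_a^1-g_a^0,x_i\rangle|\le2L$ for all $a$, then
$$|\Delta\varphi_i|\le(2L\Omega\delta)^T\le1/n.\tag{10}$$

Fix $i$. With probability at least $1/2$, all $|\langle g_a^0,x_i\rangle|$ and $|\langle g_a^1,x_i\rangle|$ are at most $L/2$, and all $|\langle g_a^1-g_a^0,x_i\rangle|$ are at least $c/T$. The largest of the values $\langle w_\omega,x_i\rangle$ then exceeds the second largest by at least $c\delta/T$. With probability at least $c\delta/T$ over $g$, zero falls in the middle third of this gap. In that case the alternating sum of the signs is $\pm2$, so $|\Delta\psi_i|\ge1$ by (10). Thus $\mathbb E(\Delta\psi_i)^2\ge c\delta/T$.

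For $i\ne l$, Lemma A.1(1) and (4) give $|\mathbb E\,\Delta\psi_i\Delta\psi_l|\le C4^Te^{-2L^2}$. By Lemma A.1(2), $\|\Pi x_i\|\ge1/2$ for $i\notin H$. Hence $\mathbb E\|\Pi\Delta N\|^2\ge2q^{-1.2}$. Since $\|\Delta N\|^2\le n^{3/2}$ always, a set of configurations of measure at least $n^{-2}$ satisfies
$$\|\Pi\Delta N\|\ge q^{-0.6},\qquad\max_{a,i}|\langle g_a^1-g_a^0,x_i\rangle|\le L.$$

By isoperimetry and Lemma B.1, except with probability $(2^T+1)e^{-r^2d/8}$, a configuration lies within distance $r\sqrt d$ of this set and has only regular vertices. For such a configuration, regularity gives $\|\Pi\Delta N\|\ge q^{-0.6}-2^Tq^{-100}$. By (5), the bound (10) holds for all but $CTr^2d$ indices, so (6) gives $\|\Delta P\|\le q^{-100}$.

Therefore $\|\Pi\Delta\Gamma\|>2^Tq^{-2}$, and some vertex lies outside $A$. Now apply (9). ∎

### B.3 Neighborhoods of sets of low degree

We use the following theorem of Basu et al. (2005). Given $p$ polynomials of degree at most $D$ on $\mathbb R^a$, the $i$-th Betti numbers of the realizations of all their sign conditions sum to at most
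$$\sum_{l=0}^{a-i}\binom pl4^lD(2D-1)^{a-1}.\tag{11}$$
The next lemma is a high-dimensional relative of Vitushkin's covering bound (see Yomdin and Comte, 2004).

**Lemma B.3.** *Consider at most $\rho^{-1/20}d$ polynomials of degree at most $\rho^{-1/20}$. Let $S_1,S_2,\dots$ be the subsets of $Q=(0,1)^d$ defined by some distinct strict sign conditions on them. Put $S=\bigcup_jS_j$ and $\tilde S=Q\cap(S+[-n^{-13},n^{-13}]^d)$. Then*
$$\sum_j\operatorname{vol}(S_j^\rho)\le e^{\rho^{1/8}d}\operatorname{vol}(\tilde S)^{1/(13L)}.$$

*Proof.* Put $M=\lceil\rho^{-1/2}\rceil$ and $\tau=\rho^{1/4}$. Take a uniformly shifted grid of mesh $1/M$. Let $T$ be the number of pairs consisting of an index $j$ and an open grid box that meets $S_j$.

If $\|w-w_0\|<\rho\sqrt d$, the boxes containing $w$ and $w_0$ differ by an integer vector $u$ with $\mathbb E\|u\|_1\le2\sqrt\rho\,d$. So $\|u\|_1\le4\sqrt\rho\,d$ with probability at least $1/2$. The number of such $u$ is at most $\tau^{-4\sqrt\rho d}\big(\frac{1+\tau}{1-\tau}\big)^d\le e^{4\tau d}$. Hence
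$$\sum_j\operatorname{vol}(S_j^\rho)\le2e^{4\tau d}M^{-d}\,\mathbb ET.\tag{12}$$

Let $\mathfrak b$ denote the total Betti number. For an open subset $O$ of an affine space and a finite union $Y$ of parallel hyperplanes,
$$\mathfrak b(O\setminus Y)\le\mathfrak b(O)+\mathfrak b(O\cap Y).$$
This follows from the exact sequence of the pair and the isomorphism $H_{i+1}(O,O\setminus Y)\cong H_i(O\cap Y)$. Apply it in each coordinate in turn. Since $T$ is at most the number of components of $S$ with the grid hyperplanes removed, we get $T\le\sum_F\mathfrak b(S\cap F)$. The sum is over all flats $F$ of the grid, including $\mathbb R^d$.

Add to our polynomials the $d$ quadratics that define $Q$, giving $p\le2\rho^{-1/20}d$ polynomials of degree at most $D=\rho^{-1/20}$. For a flat of dimension $a$, (11) gives
$$\mathfrak b(S\cap F)\le(d+1)(8D)^a\sum_{l\le a}\binom pl\le(d+1)(8D/\tau)^ae^{\tau p}.$$

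Fix the $a$ free coordinates. The expected number of the corresponding flats that meet $S$ is $M^{d-a}$ times the volume of the projection of $S$ onto the other coordinates. That volume is at most
$$\min\{1,n^{13a}\operatorname{vol}\tilde S\}\le e^a\operatorname{vol}(\tilde S)^{1/(13L)}.$$
Summing over all sets of free coordinates,
$$M^{-d}\,\mathbb ET\le(d+1)e^{\tau p}\Big(1+\frac{8eD}{\tau M}\Big)^d\operatorname{vol}(\tilde S)^{1/(13L)}.$$
The prefactor is at most $e^{C\rho^{1/5}d}$, and (12) gives the claim. ∎

**Lemma B.4.** *Let $w_0\sim\mu$.*

1. *If $\|\lambda\|=1$, then except with probability $\exp(-d/q^{1802})$, $w_0$ is regular and $\|\Pi\Gamma(w)+\mathbf c\|\ge q^{-2}/2$ on $B(w_0,\rho^2)$.*
2. *There are finite sets $\mathcal C(w_0)\subset\mathbb R^d$ with $\mathbb E|\mathcal C(w_0)|\le\exp(d/q^{3000})$ and the following property. If $w_0$ is regular, $w\in B(w_0,\rho^2)$ and $\|\Pi\Gamma(w)+\mathbf c\|\le q^{20}$, then $\Pi\Gamma(w)+\mathbf c$ is within $q^{-90}$ of $\mathcal C(w_0)$.*

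*Proof.* Tile $\mathbb R^d$, up to boundaries, by open cubes $Q$ of side $\rho$ with centers $w_Q$. Keep only those that meet $B(w_0,\rho^2)$ for some regular $w_0$. On each such cube, $\|N-N(w_Q)\|\le2q^{-100}$. On $Q^{\rho^2}$, the Gaussian density is constant up to a factor $e^{C\rho d}$. Since $\Gamma$ is continuous, it suffices to treat points $w$ that lie off the cube boundaries and off the zero sets of the nonzero polynomials below.

By (5), for $w\in Q$ the set $\{i:2\Omega|\langle w-w_Q,x_i\rangle|>1\}$ has size $\tilde O(\rho^2d)$. There are at most $e^{\rho d}$ sets $I$ of at most that size. For each of them put
$$p_I(w)=\sum_{i\notin I}\big(2\Omega\langle w-w_Q,x_i\rangle\big)^{2\lceil L\rceil}-2n.$$
The regions $\{p_I<0\}$ cover $Q$. On such a region, $\Omega|\langle w-w_Q,x_i\rangle|\le1$ for all $i\notin I$.

Let $P_I$ be $N(w_Q)$ plus the Taylor polynomial of degree $\lceil L\rceil$ at $w_Q$ of the terms of $P$ with $i\notin I$. By Taylor's theorem and (6),
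$$\|\Gamma-P_I\|\le3q^{-100}\quad\text{on }Q\cap\{p_I<0\}.$$

For item 1, let $S=\{w\in Q:p_I(w)<0,\ \|\Pi P_I(w)+\mathbf c\|^2<(0.6q^{-2})^2\}$. These sets cover the points of $Q$ at which the claimed inequality fails. Since $\Gamma$ is $n^{11}$-Lipschitz, the corresponding thickened set $\tilde S$ lies in the set $A$ of Lemma B.2. Lemma B.3, rescaled by $\rho$, gives
$$\mu(S^{\rho^2})\le e^{2\rho^{1/8}d}\mu(Q)\Big(\frac{\mu(A\cap Q)}{\mu(Q)}\Big)^{1/(13L)}.$$
By Hölder's inequality, the sum over $I$ and $Q$ is at most $e^{3\rho^{1/8}d}\mu(A)^{1/(13L)}$. Lemmas B.1 and B.2 now give item 1.

For item 2, use $p_I$ and the polynomials $\sqrt d\,(\Pi P_I+\mathbf c)_a-lq^{-100}$, for $a\le d$ and integers $|l|\le q^{2500}$, omitting any that vanish identically. By Lemma B.3, the expected number of triples $(Q,I,\text{sign condition})$ realized in $B(w_0,\rho^2)$ is at most $e^{3\rho^{1/8}d}$.

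A sign condition determines each coordinate of $\Pi P_I+\mathbf c$ to accuracy $q^{-100}/\sqrt d$, unless that coordinate is out of range. For a vector of norm at most $2q^{20}$, at most $d/q^{4000}$ coordinates are out of range. Each of these can be specified to accuracy $1/n$ with at most $n^2$ choices. Let $\mathcal C(w_0)$ be the resulting list. ∎

## Appendix C The tangent margin

The signs $(-1)^j$ do not affect $\|J^T\lambda\|$, so we omit them in this appendix. We regard vectors in $\mathbb R^{md}$ as matrices with $m$ rows, on which $\Pi$ acts row by row. Then
$$J^T\lambda=a_-(E^T\lambda+\bar{\mathbf c}),\qquad\mathbf c=(a_+/a_-)X^T\lambda,$$
where every row of $\bar{\mathbf c}$ equals $\mathbf c/\sqrt m$. Row $j$ of $E^T\lambda$ is $G(w_j)/\sqrt m$.

In Lemmas C.1–C.3 we assume $q^{2000}n\le md\le3q^{2000}n$. We call $W$ *close* if $\|W-W_0\|\le\rho^3\sqrt{md}$. In that case all but $\rho^2m$ neurons satisfy $w_j\in B(w_j^0,\rho^2)$.

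**Lemma C.1.** *W.h.p., for every close $W$, every Jacobian at $W$ and every $\lambda\ne0$, the decomposition of Lemma A.2 satisfies*
$$\|\lambda'\|\le q^3\|J^T\lambda\|,\qquad\|\lambda_H\|_1\le q^{-6}\sqrt n\,\|J^T\lambda\|.$$

*Proof.* For each $H$, take an $n^{-2}$-net of the unit spread vectors vanishing on $H$. Take also an $n^{-2}$-net of $\{\|\mathbf c\|\le n\}$. This gives $e^{CnL}$ triples. The probability that, for some triple, at least $m/4$ initial neurons fail Lemma B.4(1) is at most
$$e^{CnL}\,2^m\exp\big(-md/(4q^{1802})\big)=o(1).$$

Suppose $\lambda'/\|\lambda'\|$ is spread. Since $\Pi J^T\lambda=\Pi J^T\lambda'$, rounding to the net shows that at least half of the rows of $J^T\lambda$ have norm at least $a_-\|\lambda'\|/(3q^2\sqrt m)$. This gives the first inequality in this case.

All slopes $a_++a_-s_{ij}$ lie in $[\alpha,1]$, so Lemma A.1(2) gives
$$\tfrac\alpha2\|\lambda_H\|\le\|J^T\lambda_H\|\le\|J^T\lambda\|+C\sqrt{nL/d}\,\|\lambda'\|.$$
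If $\|\lambda'\|\le n^{-2}\|\lambda\|$, this implies the first inequality as well. In both cases the second follows from the first, the last display, and $\|\lambda_H\|_1\le\sqrt k\|\lambda_H\|$. ∎

Let $\phi_i$ be the fraction of neurons with $s_{ij}\ne\operatorname{sgn}\langle w_j^0,x_i\rangle$. Such a change requires $|\langle w_j^0,x_i\rangle|\le\rho$ or $|\langle w_j-w_j^0,x_i\rangle|\ge\rho$. By (5) and (7), for close $W$ and spread $\lambda$,
$$\sum_i\lambda_i^2\phi_i\le2\rho+Cq^{22}\rho^2+\rho^2\le3\rho.\tag{13}$$

A *trimming* for $H$ is a projection $\mathcal P$ that applies $\Pi$ to every row and sets at most $m/q^{30}$ rows to zero.

**Lemma C.2.** *W.h.p. there is an even set $\mathcal D\subset\mathbb R^{md}$ with $\log|\mathcal D|\le n/q^{19}$ and the following property. Suppose $W$ is close, $\lambda$ is spread and vanishes on $H$, and $\|\Pi(E^T\lambda+\bar{\mathbf c})\|\le q$ for some $\|\mathbf c\|\le n$. Then for some trimming $\mathcal P$, the vector $\mathcal P(E-E_0)^T\lambda$ is within $q^{-10}$ of $\mathcal D$.*

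*Proof.* We use Maurey's sampling method. Form $\nu$ by keeping each entry of $\lambda$ independently with probability $\vartheta=q^{-20}$. By (13) and Markov's inequality, some outcome has at most $4\vartheta n$ nonzero entries and satisfies
$$\|(E-E_0)^T(\nu-\vartheta\lambda)\|^2\le C\vartheta\rho,\qquad\|E^T(\nu-\vartheta\lambda)\|^2\le C\vartheta.$$
In particular $\|\Pi(E^T\nu+\vartheta\bar{\mathbf c})\|\le1/2$.

Round $\nu$, within the sparse spread vectors vanishing on $H$, and $\mathbf c'=\vartheta\Pi\mathbf c$ to accuracy $n^{-2}$. The rounded triples $(\nu,H,\mathbf c')$ come from a fixed set of size $e^{C\vartheta nL}$. By Lemma B.1 and a union bound, w.h.p. each triple has at most $m/q^{40}$ irregular initial neurons.

Let $G$ now be formed from $\nu$. Let $\mathcal P$ delete the irregular neurons, those outside $B(w_j^0,\rho^2)$, and the at most $m/q^{38}$ neurons with $\|\Pi G(w_j)+\mathbf c'\|>q^{19}$. For every remaining neuron, $\Pi G(w_j)+\mathbf c'$ is within $2q^{-90}$ of $\mathcal C(w_j^0)$.

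Hence the triple, the deleted set, and one element of each remaining $\mathcal C(w_j^0)$ determine $\vartheta^{-1}\mathcal P(E-E_0)^T\nu$ to accuracy $2q^{-70}$. They therefore determine $\mathcal P(E-E_0)^T\lambda$ to accuracy $q^{-10}$.

Let $\mathcal D$ list all outcomes. It can be built from fixed representatives of the pairs $\{\pm x_i\}$, so it is even. By independence of the initial neurons,
$$\mathbb E|\mathcal D|\le e^{C\vartheta nL}\big(1+e^{d/q^{3000}}\big)^m.$$
Markov's inequality gives the bound on $|\mathcal D|$. ∎

**Lemma C.3.** *Under Assumption 2, w.h.p. $\|J^T(\pi\odot y)\|\ge(1-o(1))/\Lambda$ for every close $W$, every Jacobian at $W$ and every probability vector $\pi$.*

*Proof.* Put $\xi_i=y_i(1-y_i\langle\beta^*,x_i\rangle)_+$ and $V=E_0^TR\xi$. W.h.p. all $|\xi_i|$ and $|\langle\beta^*,x_i\rangle|$ are at most $L$, and $\|\xi\|^2=(1+o(1))n\mathcal L^*$. By Lemma A.3, $\|V\|\le(1+o(1))a_-\kappa\Lambda$.

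*Step 1: using the random signs.* Condition on $W_0$ and on the products $y_ix_i$. This fixes all even objects and the magnitudes $|\xi_i|$. By the symmetry in Definition 2.1, the $y_i$ remain independent uniform signs. By (2), w.h.p. for all rows $V_j$ and all $i$,
$$\|V_j\|^2=\tilde O(n/m),\qquad\|Vx_i\|^2=\tilde O(n/d),\qquad\|(I-R)\xi\|^2=\tilde O(n/q^{30}).$$
Indeed, the linear maps sending $R\xi$ to $V_j$ and to $Vx_i$ have Frobenius norms $\|X\|_F/\sqrt m$ and $\|Xx_i\|$. With Lemma A.1(2), these bounds give, for every trimming,
$$\|V-\mathcal PV\|^2=\tilde O(n/q^{30}+kn/d)\le n/q^{19}.\tag{14}$$

Let $\mathcal D'$ consist of the vectors $Z+\mathcal P(E_0^Ta+\bar{\mathbf c})$. Here $Z\in\mathcal D$, $\mathcal P$ is any trimming, $a$ lies in a $1/n$-net of the unit ball of $\ker R$, and $\mathbf c$ lies in a $1/n$-net of $\{\|\mathbf c\|\le n\}$. This set is even, and $\log|\mathcal D'|\le n/q^{18}$. Since $\|RE_0\|_{\rm op}\le2$, Hoeffding's inequality gives w.h.p.
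$$|\langle Z,V\rangle|\le\tilde O(\sqrt n/q^9)\,\|Z\|\quad\text{for all }Z\in\mathcal D'.\tag{15}$$

*Step 2: reduction to two terms.* Let $\lambda=\pi\odot y$. We may assume $\|J^T\lambda\|\le1/\Lambda\le C/\sqrt n$. Since $\|\lambda\|_1=1$, Lemma C.1 gives
$$\|\lambda_H\|_1\le Cq^{-6},\qquad\frac1{2\sqrt n}\le\|\lambda'\|\le\frac{Cq^3}{\sqrt n}.$$
In particular $\hat\lambda=\lambda'/\|\lambda'\|$ is spread. By the definition of $\xi$,
$$1\le\langle\lambda,X\beta^*\rangle+\langle\lambda,\xi\rangle.\tag{16}$$

*Step 3: the linear term.* Let $\bar s_i=m^{-1}\sum_js_{ij}$, so that $|\bar s_i|\le\rho+2\phi_i$ by (7). Summing the rows of $J^T\lambda$ shows that $\|\sum_i\lambda_i(a_++a_-\bar s_i)x_i\|\le\|J^T\lambda\|$. Therefore, by (13) and Cauchy–Schwarz,
$$a_+|\langle\lambda,X\beta^*\rangle|\le\frac{C\|\beta^*\|}{\sqrt n}+CL\big(\rho+\|\lambda_H\|_1+\sqrt{n\rho}\,\|\lambda'\|\big)=o(1).$$

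*Step 4: the residual term.* We have $\|\Pi J^T\hat\lambda\|\le\|J^T\lambda\|/\|\lambda'\|\le C$, so Lemma C.2 applies to $\hat\lambda$ with $\mathbf c=(a_+/a_-)X^T\hat\lambda$. With the trimming it provides, write
$$Y:=\mathcal PJ^T\hat\lambda/a_-=\mathcal PE_0^TR\hat\lambda+Z',$$
where
$$Z'=\mathcal P(E-E_0)^T\hat\lambda+\mathcal P\big(E_0^T(I-R)\hat\lambda+\bar{\mathbf c}\big).$$
The first identity gives $\|Z'\|\le C$, and the second shows that $Z'$ is within $2q^{-10}$ of $\mathcal D'$. By (14), (15), the bound on $(I-R)\xi$ and Lemma A.3,
$$\langle Y,V\rangle=\kappa\langle\hat\lambda,\xi\rangle+O(\sqrt n/q^8).$$
Multiply by $\|\lambda'\|/\kappa$, and use $a_-\|\lambda'\|\|Y\|\le\|J^T\lambda\|$ and $|\langle\lambda_H,\xi\rangle|=o(1)$. This gives
$$\langle\lambda,\xi\rangle\le(1+o(1))\Lambda\|J^T\lambda\|+o(1).$$
Substituting this bound and Step 3 into (16) proves the lemma. ∎

**Proposition C.4.** *Under Assumption 1, w.h.p.*
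$$\|J^T(\pi\odot y)\|\ge q^{-4}/\sqrt n$$
*for all $W$ with $\|W-W_0\|\le\rho^4\sqrt{md}$, all Jacobians at $W$ and all probability vectors $\pi$. If Assumption 2 also holds, the right side can be replaced by $(1-o(1))/\Lambda$.*

*Proof.* Split the neurons into groups whose sizes $m_g$ satisfy $q^{2000}n\le m_gd\le3q^{2000}n$. Then
$$\|J^T\lambda\|^2=\sum_g\frac{m_g}m\|J_g^T\lambda\|^2,$$
where $J_g$ is the Jacobian of group $g$ with its own normalization. By Markov's inequality, w.h.p. the groups for which the relevant lemma (C.1 or C.3) fails have total weight $o(1)$. The groups that are not close have total weight at most $\rho^2$. For the other groups, Lemma C.1 gives $\|\lambda\|_1\le2q^3\sqrt n\|J_g^T\lambda\|$, and Lemma C.3 gives the sharper bound. ∎

## Appendix D Leaky ReLU networks

### D.1 Lower bounds

*Proof of Proposition 3.5.* The norm bound follows the argument of Bubeck et al. (2020). Put $\zeta_i=y_i-\eta(x_i)$, so that $y_i\zeta_i\ge2c_0$. Any network with margin one satisfies
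$$2c_0n\le\sum_i\zeta_if(W,x_i)\le\|W\|\sup_{\|w\|\le1}\Big|\sum_i\zeta_i\sigma(\langle w,x_i\rangle)\Big|.$$
Given $X$, the supremum has mean at most $C\sqrt n$, by symmetrization and contraction. It is a convex function of $\zeta$ with Lipschitz constant $\|X\|_{\rm op}=o(\sqrt n)$, so it is $O(\sqrt n)$ w.h.p.

For the size bound, there are at most $n^{Cmd}$ activation patterns. On each of them the outputs are linear in $W$, so at most $n^{2Cmd}$ labelings are realized in total. Given $X$, each labeling has probability at most $(1-c_0)^n$. A union bound over labelings and widths finishes the proof. ∎

### D.2 Training dynamics

*Proof of Theorem 3.1 and of the distance bound in Theorem 3.3.* An absolutely continuous function has derivative zero almost everywhere on its zero set. Apply this to $\langle w_j,x_i\rangle$ and, for $\mathcal M_{\min}$, to $y_if(W,x_i)-\mathcal M_{\min}$. It shows that the chain rule holds for every allowed choice of $J$ and $\pi$. Hence $\dot{\mathcal M}=\|\dot W\|^2$ almost everywhere.

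Each $f(W_0,x_i)$ is a centered, $2$-Lipschitz function of $W_0$. So w.h.p. $\max_i|f(W_0,x_i)|\le C\sqrt L$, and $\mathcal M(W_0)\ge-C\sqrt L$.

Inside the ball of Proposition C.4 we have $\|\dot W\|\ge q^{-4}/\sqrt n$. Therefore
$$\dot{\mathcal M}\ge q^{-8}/n,\qquad\|W-W_0\|\le q^4\sqrt n\,\big(\mathcal M+C\sqrt L\big).$$
Since $2q^4\sqrt n\,b_{\max}<\rho^4\sqrt{md}$, the flow remains in the ball until $\mathcal M=b_{\max}$. This proves item 1 of Theorem 3.1. The sharper bound in Proposition C.4 gives in the same way $\|W-W_0\|\le(1+o(1))\Lambda(b+C\sqrt L)$, which is the distance bound of Theorem 3.3.

Put $\tilde{\mathcal M}=\mathcal M-L\le\mathcal M_{\min}$. When $\mathcal M=b_{\max}$, w.h.p. $\|W\|\le2\sqrt{md}$, so $\|W\|/\tilde{\mathcal M}\le4q^{C_1}\sqrt n$. By homogeneity, $\langle\dot W,W\rangle=\sum_i\pi_iy_if(W,x_i)\ge\tilde{\mathcal M}$. As in Lyu and Li (2020), Cauchy–Schwarz then gives, at all later times,
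$$\frac d{dt}\log\frac{\tilde{\mathcal M}}{\|W\|}=\frac{\|\dot W\|^2}{\tilde{\mathcal M}}-\frac{\langle\dot W,W\rangle}{\|W\|^2}\ge0.$$
Item 2 now follows from $\mathrm{OPT}\ge c\sqrt n$. ∎

### D.3 The learned predictor

*Proof of Theorem 3.2.* It suffices to treat an arbitrary admissible pair $(W,b)$ chosen from the training data and $W_0$. Put $U=W-W_0$, with rows $u_j$, and $b'=b-\sqrt b$. Since $\mathcal M_{\exp}\ge b\ge L$, all but $n/q$ training points satisfy $y_if(W,x_i)\ge b'$. Also
$$\|U\|\le\min\{2b'\Lambda,\ \rho^4\sqrt{md}\}.\tag{17}$$
Draw $n$ independent test pairs, indexed by $n+1,\dots,2n$, and form $X$, $E_0$ and $R$ on all $2n$ inputs.

*Step 1: decomposition.* Let $\tilde U$ have rows $(-1)^ju_j$. Define $h,g\in\mathbb R^{2n}$ by
$$h=a_-RE_0\tilde U/b',\qquad g_i=f(W,x_i)/b'-h_i.$$
By Lemma A.3 and the definition of $\Lambda$,
$$\|h\|^2\le(1+o(1))n\mathcal L^*.\tag{18}$$

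Expanding about $W_0$ gives $g=g^0+\mathcal R_U/b'$, where
$$(\mathcal R_U)_i=\frac{a_-}{\sqrt m}\sum_j(-1)^j\int_0^1\big(\operatorname{sgn}\langle w_j^0+su_j,x_i\rangle-\operatorname{sgn}\langle w_j^0,x_i\rangle\big)\langle u_j,x_i\rangle\,ds.$$
The vector $g^0$ has norm at most $n^2$. It lies in the span of $\ker R$, the columns of $X$, and the vector of initial outputs. This space has dimension at most $n/q$. Let $\mathcal G$ be the class of all vectors $g^0+\mathcal R_U/b'$ with $g^0$ as above and $(U,b')$ satisfying (17).

*Step 2: the remainder has small complexity.* Let $\varepsilon_i$ be independent signs, indexed by any fixed set of $n$ of the inputs. A difference $\delta$ of two sign patterns of linear forms takes at most $n^{Cd}$ values. By (2) and Lemma A.1(2),
$$\mathbb E_\varepsilon\max_\delta\frac{\|\sum_i\varepsilon_i\delta_ix_i\|}{\sqrt{|\operatorname{supp}\delta|+d}}=\tilde O(1).$$
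Along its segment, neuron $j$ changes at most
$$\#\{i:|\langle w_j^0,x_i\rangle|\le\rho\}+\|Xu_j\|^2/\rho^2$$
signs. By (7) and (17), the average of this number over $j$ is $O(\rho n)$. Cauchy–Schwarz over the neurons therefore gives
$$\mathbb E_\varepsilon\sup_{U,b'}\sum_i\varepsilon_i(\mathcal R_U)_i/b'=\tilde O\big(\Lambda\sqrt{\rho n+d}\big)\le n/q.\tag{19}$$

*Step 3: from training to test points.* Let $\Phi(u)=\min\{(1-u)_+^2,L\}$. Condition on $W_0$ and on the unordered pairs formed by observations $i$ and $n+i$. This fixes $\mathcal G$ as a class of functions on the inputs, and the assignment within each pair is an independent fair coin.

Consider the supremum over $\mathcal G$ of
$$\sum_{i>n}\Phi(y_ig_i)-\sum_{i\le n}\Phi(y_ig_i).$$
For fixed $g^0$, its mean is $\tilde O(n/q)$, by contraction and (19). By the bounded differences inequality, it exceeds $n/q^{1/4}$ with probability at most $\exp(-cn/(L^2\sqrt q))$. A $1/n$-net for $g^0$ has size $\exp(CnL/q)$. So the full supremum is $o(n)$ w.h.p.

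Whenever $y_if(W,x_i)\ge b'$, we have $\Phi(y_ig_i)\le h_i^2$. Combining this with (18), w.h.p.
$$\frac1n\sum_{i>n}\big[\Phi(y_ig_i)+h_i^2\big]\le\mathcal L^*+o(1).\tag{20}$$

*Step 4: identification.* The odd part of $f(W,\cdot)/b'$ is a linear function $\langle\beta,\cdot\rangle$, and $\beta$ is independent of the test sample. Write $g_i=\langle\beta,x_i\rangle+e_i$. The numbers $e_i$ and $h_i$ depend neither on the test labels nor on the signs of the test inputs.

Condition on the training data, on $W_0$, and on the test inputs up to sign. We have $r_{-x}(u)=r_x(-u)$ and $\mathbb E[\Phi(yu)\mid x]\ge\min\{r_x(u),c_0L\}$. Averaging over the sign of $x_i$ and using strong convexity, the conditional mean of $\Phi(y_ig_i)$ is at least
$$\min\{r_i+c_0e_i^2,\ L'\},\qquad\text{where }r_i=r_{x_i}(\langle\beta,x_i\rangle)\text{ and }L'=c_0L/2.$$
By Hoeffding's inequality and (20), w.h.p.
$$\frac1n\sum_{i>n}\big[\min\{r_i+c_0e_i^2,L'\}+h_i^2\big]\le\mathcal L^*+o(1).\tag{21}$$

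Hoeffding's inequality also shows that the average of $\min\{r_i,L'\}$ is within $o(1)$ of its mean. Since $r_x(u)\ge c_0u^2$, (21) gives $\mathbb E_x\min\{c_0\langle\beta,x\rangle^2,L'\}\le2$. Linear forms in $x$ have bounded kurtosis, so the Paley–Zygmund inequality yields $\mathbb E_x\langle\beta,x\rangle^2\le C$.

Truncation at $L'$ therefore changes the mean of $r_i$ by $o(1)$, and $r_i\le L'/2$ for all but $o(n)$ test points. Strong convexity gives $\mathcal L(\beta)\ge\mathcal L^*+c_0\mathbb E_x\langle\beta-\beta^*,x\rangle^2$. Subtracting the average of $\min\{r_i,L'\}$ from (21), we obtain
$$\mathbb E_x\langle\beta-\beta^*,x\rangle^2+\frac1n\sum_{i>n}\big[\min\{e_i^2,1\}+h_i^2\big]=o(1).$$

Since $f(W,x_i)/b'=\langle\beta,x_i\rangle+e_i+h_i$, the test average of $\min\{1,|f/b'-\langle\beta^*,x\rangle|\}$ is $o(1)$ w.h.p. The test sample is independent of $(W,b)$ and $b'/b\to1$, so (1) follows. Together with Section D.2, this also completes the proof of Theorem 3.3. ∎

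### D.4 Benign and non-benign overfitting

*Proof of Corollary 3.4.* In each case we find that $\|\beta^*\|^2=o(n)$ and that $\langle\beta^*,x\rangle$ has a fixed law with no atom at zero. By (1), $f(W,x)$ and $\langle\beta^*,x\rangle$ then have the same sign with probability $1-o(1)$.

1. The function $r_x$ is minimized at $\eta(x)=(1-2p)y^\circ$, which is linear in $x$. Hence $\beta^*=(1-2p)v/\sqrt\gamma$.

2. By Jensen's inequality and uniqueness, $\beta^*=s\sqrt d\,v$ for a number $s$ that does not depend on $d$. The derivative of the risk at $s=0$ is $-2\mathbb E[h(Z)Z]<0$, so $s>0$. Thus $\operatorname{sgn}\langle\beta^*,x\rangle$ is the Bayes classifier.

3. In the same way, $\beta^*/\sqrt d$ is a fixed vector supported on the first two coordinates. Suppose its second coordinate were zero, and put $u=\langle\beta^*,x\rangle$. The derivative of $\mathcal L$ in that coordinate would be
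$$-\tfrac18\,\mathbb E|x^{(2)}|\cdot\mathbb E\big[(1-u)_++(1+u)_+\big]<0,$$
which is impossible. So $\operatorname{sgn}\langle\beta^*,x\rangle$ differs from the Bayes classifier $\operatorname{sgn}x^{(1)}$ with a fixed positive probability. Since $|\eta|\ge1/4$, the excess error is bounded below by a positive constant. ∎
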